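# Every-Round Equilibria in Sequential Games: Learning to Mediate from Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a *mediator* who repeatedly recommends actions to the $n$ players of an unknown general-sum game with imperfect information, and who sees only what each player did and earned. No-regret dynamics make the *average* recommendation an approximate equilibrium, but single rounds may be far from one. We ask how fast the recommendations of *every* round can approach equilibrium. The rate $t^{-1/2}$ was recently reached in two-player zero-sum matrix games. In general games, known methods either give $t^{-1/3}$ or pay for the number of joint actions, which is exponential in $n$.

We give a polynomial-time algorithm whose recommendations at round $t$ form an $\tilde O(nS^{5/2}/\sqrt t)$-approximate extensive-form correlated equilibrium, for all $t$ at once. Here $S$ bounds the number of action sequences of a single player, and the size of the game tree does not appear. The guarantee extends to any polytope of deviations.

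Next, we prove that a polynomial dependence on $n$ is unavoidable, although averages need only a logarithmic one. Even with two actions per player, the equilibrium gaps of $T$ rounds sum to $\tilde\Omega(\min\{n^{1/4}\sqrt T,\,T^{2/3}\})$. Thus, the optimal exponent of $t$ is $1/2$ when bounds may be polynomial in $n$, and $1/3$ when they must be polylogarithmic. Finally, a mediator who insists on their preferred equilibrium cannot beat the exponent $1/3$, even in $2\times2$ games.

## 1 Introduction

A correlated equilibrium (Aumann, 1974) is a way for a *mediator* to recommend actions to self-interested players so that none of them gains by disobeying. The *extensive-form correlated equilibrium* (EFCE) of von Stengel and Forges (2008) extends it to games with private information, where recommendations arrive one move at a time. It is a natural target for a platform that advises many interacting users, as in traffic routing or online markets. Correlated notions are also standard in multi-agent learning, since finding a Nash equilibrium takes exponentially many payoff queries in the number of players (Rubinstein, 2016).

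We study a mediator who does *not* know the game and learns it from *bandit feedback*. No-regret dynamics find an $\epsilon$-approximate EFCE from $\tilde O(1/\epsilon^2)$ plays, with constants that depend only on each player's own decision problem (Song et al., 2022; Bai et al., 2022). However, the equilibrium is the average of past play. The recommendations issued along the way carry no guarantee, and players may have strong reasons to ignore them. We therefore require a small *equilibrium gap* at every round.

To the best of our knowledge, three kinds of guarantees were available.

- In two-player zero-sum matrix games with observed actions, the gap at round $t$ can be $\tilde O(t^{-1/2})$ (Hait et al., 2026; Zhang, 2026).
- In general-sum games, optimistic model-based methods make the gaps sum to $\tilde O(\sqrt T)$, with a factor exponential in the number of players (Liu et al., 2021, 2022).
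- Running no-regret dynamics in a small random fraction of the rounds removes that factor, but slows the rate to $t^{-1/3}$.

This leaves open whether the rate $t^{-1/2}$ can be attained at every round of a general game without the exponential factor.

**Original contributions.** We answer this question in the affirmative. Our starting point is the work of Bernasconi et al. (2022) on persuading one farsighted receiver. They decompose every deviation into *single-point* deviations, and use duality to write the incentive constraints as a small linear program. They also identify the main obstacle under bandit feedback: playing a scheme does not reveal whether it should be obeyed, because deviations lead off the path of play. Their algorithm pays for this with an exploration phase that ignores incentives.

We use their decomposition to search the space of *deviations*. Its dimension is linear in the number of players, while that of the space of schemes is exponential. For any one deviation, there is a scheme under which that deviation stays on the path of play and can be ruled out cheaply. We apply this to a central point of the deviations that still look profitable. Dual multipliers then tell us how to mix the new scheme with earlier ones so that their incentive violations cancel. This gives a gap of $\tilde O(nS^{5/2}/\sqrt t)$ at every round (Theorem 1).

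We complement the algorithm with two lower bounds. The first shows that the dependence on $n$ must be polynomial at the rate $t^{-1/2}$, and that $t^{-1/3}$ is optimal otherwise (Theorem 2 and Corollary 1). The second shows that the rate $t^{-1/2}$ is lost if the mediator also wants to select the equilibrium (Theorem 3).

**Related works.** No-regret dynamics for EFCEs are due to Celli et al. (2020) and Farina et al. (2022). Jin et al. (2021) and Foster et al. (2023) avoid the joint action space in Markov games and more general models, but their guarantees concern the final output. For *uncoupled* players in zero-sum games, last-iterate convergence is provably slower than $t^{-1/2}$ (Fiegel et al., 2025). That bound does not apply to a mediator. Conversely, our result does not subsume those of Hait et al. (2026) and Zhang (2026), which need no mediator. Yorulmaz and Başar (2026) study a mediator who learns unknown utilities, but who knows the game form and can make payments.

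Several of our tools come from earlier work.

- Answering a deviation with one of its fixed points goes back to Hart and Schmeidler (1989). Zhang et al. (2024a) use fixed points in expectation.
- Cutting planes in the space of deviations were introduced by Papadimitriou and Roughgarden (2008) and applied to EFCEs by Huang and von Stengel (2008). These methods use exact payoffs, and their intermediate queries need not be close to equilibrium.
- Noisy cutting planes appear in bandit convex optimization (Agarwal et al., 2011), and combinations of cuts serve as accuracy certificates in Nemirovski et al. (2010).
- Hiding exploration among attractive recommendations is the basic device of incentivized exploration (Mansour et al., 2016), where it relies on a common prior. We have no prior.

## 2 Preliminaries

### 2.1 Sequential games

We consider a finite extensive-form game with players $[n]:=\{1,\dots,n\}$, chance moves, and perfect recall. Each terminal node $z\in\mathcal Z$ gives a payoff $u_i(z)\in[0,1]$ to player $i$. We write $P_c(z)$ for the product of the chance probabilities on the path to $z$. Random payoffs are modeled by final chance moves. The decision nodes of each player are partitioned into information sets (infosets), and $A(I)$ is the set of actions at infoset $I$. A game is *one-shot* if each player has a single infoset.

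### 2.2 The sequence-form representation

The set $\Sigma_i$ of *sequences* of player $i$ contains the empty sequence $\varnothing$ and all their infoset-action pairs $(I,a)$. We let $\sigma(I)$ be the player's last sequence before $I$, and $\sigma_i(z)$ their last sequence before $z$. We write $\sigma\preceq\tau$ if $\sigma$ equals or precedes $\tau$. We set
$$S:=\max_i|\Sigma_i|.$$
The tree can be exponentially larger than $nS$. For instance, a one-shot game with two actions per player has $S=3$ and $|\mathcal Z|\ge2^n$.

A *strategy* of player $i$ is a vector $x\in\mathbb R_{\ge0}^{\Sigma_i}$ with $x[\varnothing]=1$ that satisfies the *flow constraints* $x[\sigma(I)]=\sum_{a\in A(I)}x[(I,a)]$. Strategies form a polytope $\mathcal X_i$, which is the convex hull of the *plans* $\Pi_i:=\mathcal X_i\cap\{0,1\}^{\Sigma_i}$. Expected utilities are multilinear:
$$U_i(x_1,\dots,x_n):=\sum_{z\in\mathcal Z}P_c(z)\,u_i(z)\prod_{j\in[n]}x_j[\sigma_j(z)].$$

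For an infoset $I$, let $\Sigma_I$ contain the sequences at $I$ and at the infosets that follow it. A *continuation strategy* from $I$ is a vector $\rho\in\mathbb R_{\ge0}^{\Sigma_I}$ with $\sum_a\rho[(I,a)]=1$ that satisfies the flow constraints after $I$. We extend it by zero outside $\Sigma_I$.

### 2.3 Mediation in sequential games

The mediator commits to a *scheme*, which is a distribution $\mu$ over $\Pi_1\times\dots\times\Pi_n$. They draw a profile of plans $\pi\sim\mu$. Whenever a player reaches an infoset, the mediator privately recommends the action that the player's plan prescribes there. A player who disobeys gets no further recommendations.

Following Bernasconi et al. (2022), a *deviation policy* of player $i$ is a pair $(\omega,\rho)$. The vector $\omega\in\{0,1\}^{\Sigma_i\setminus\{\varnothing\}}$ marks the recommendations that the player disobeys, and no marked sequence precedes another. Upon receiving a marked $\sigma=(I,a)$, the player switches to a continuation strategy $\rho_\sigma$ from $I$.

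**Definition 1 (Gap).** $\mathrm{Gap}(\mu)$ is the largest increase in expected utility that a player can obtain with a deviation policy while the others obey. The scheme $\mu$ is an *$\epsilon$-EFCE* if $\mathrm{Gap}(\mu)\le\epsilon$.

## 3 Learning to mediate

The mediator knows each player's infosets and sequences. They do not know the game tree, the chance probabilities, or the payoffs. Each round $t=1,2,\dots$ has three steps:

1. The mediator commits to a scheme $\mu_t$.
2. The mediator draws $\pi_t\sim\mu_t$, the players obey, and the game ends at a node $z_t$.
3. The mediator observes $o_t:=(\sigma_i(z_t),u_i(z_t))_{i\in[n]}$.

The goal is to make $\mathrm{Gap}(\mu_t)$ small at every round. We state lower bounds for the weaker goal of controlling the *cumulative gap*
$$V_T:=\sum_{t\in[T]}\mathrm{Gap}(\mu_t).$$
This is the multi-player analogue of the receiver's regret of Bernasconi et al. (2022). The best deviation is chosen separately at each round, so violations in different rounds cannot offset each other.

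## 4 On the structure of deviations

All proofs are in Appendices A, B, and C.

### 4.1 A polytope of deviations

Given a deviation policy, put $w_\sigma:=\omega[\sigma]\rho_\sigma$. Then $\omega[\sigma]=\sum_{b\in A(I)}w_\sigma[(I,b)]$ for $\sigma=(I,a)$, so $\omega$ is a linear function of $w$. In these variables, the single-point decomposition (Bernasconi et al., 2022, Theorem 1) takes the following form. It is closely related to the trigger matrices of Farina et al. (2022).

**Lemma 1.** *A deviation policy turns a plan $\pi\in\Pi_i$ into the strategy*
$$\phi_w(\pi)[\tau]=\pi[\tau]+\sum_{\sigma\ne\varnothing}\Big(\pi[\sigma]\,w_\sigma[\tau]-\omega[\sigma]\,\pi[\tau]\,\mathbf 1\{\sigma\preceq\tau\}\Big).\tag{1}$$
*The convex hull of the vectors $w$ arising from deviation policies is described by nonnegativity, the flow constraints of each $w_\sigma$ after its infoset, and $\sum_{\varnothing\ne\sigma\preceq\tau}\omega[\sigma]\le1$ for all $\tau\in\Sigma_i$.*

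Our analysis uses only that (1) is affine in $w$, so we work in greater generality.

**Definition 2 (Deviation family).** A *deviation family* assigns to each player a polytope $\mathcal D_i$ and maps $\phi_w:\Pi_i\to\mathcal X_i$ that are affine in $w\in\mathcal D_i$. Its *size* is $d:=\sum_i(1+\dim\mathcal D_i)$, and its gap is
$$\mathrm{Gap}(\mu):=\max_{i\in[n]}\max_{w\in\mathcal D_i}\mathbb E_{\pi\sim\mu}\big[U_i(\phi_w(\pi_i),\pi_{-i})-U_i(\pi)\big].$$
The family is *linear* if every $\phi_w$ is also linear in the plan.

By Lemma 1, Definition 1 corresponds to a linear family with $d\le nS^2$. Coarse correlated equilibria have $d\le nS$. Linear-swap equilibria have $d=O(nS^2)$ and a polynomial-size description (Farina and Pipis, 2023; Zhang et al., 2024b). Even the family of all maps $\Pi_i\to\mathcal X_i$ has size linear in $n$, although exponential in $S$.

We merge the deviations of all players into one polytope of dimension $d-1$:
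$$\mathcal D:=\Big\{\theta=(\alpha_i,\alpha_iw_i)_{i\in[n]}\ \Big|\ \alpha\ge0,\ \textstyle\sum_i\alpha_i=1,\ w_i\in\mathcal D_i\Big\}.$$
The *gain* of $\theta\in\mathcal D$ against a scheme $\mu$ is
$$G(\theta,\mu):=\sum_i\alpha_i\,\mathbb E_{\pi\sim\mu}\big[U_i(\phi_{w_i}(\pi_i),\pi_{-i})-U_i(\pi)\big]\in[-1,1].$$
It is linear in each argument, and $\mathrm{Gap}(\mu)=\max_{\theta\in\mathcal D}G(\theta,\mu)$.

### 4.2 Testing one deviation on the path of play

Playing a scheme may say nothing about most deviations. However, we can tailor the scheme to one chosen deviation.

**Definition 3 (Probe).** A *probe* for $\theta^\circ=(\alpha^\circ_i,\alpha^\circ_iw^\circ_i)_i$ is a product scheme $p=p_1\otimes\dots\otimes p_n$ such that, for every player $i$,
$$x_i:=\mathbb E_{\pi\sim p_i}[\pi]=\mathbb E_{\pi\sim p_i}[\phi_{w_i^\circ}(\pi)].$$
If $\alpha_i^\circ=0$, the point $w_i^\circ\in\mathcal D_i$ is chosen arbitrarily.

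**Lemma 2.** *Every $\theta^\circ\in\mathcal D$ has a probe.*

Fix a probe $p$ and a confidence parameter $\Lambda\ge1$. Let
$$\kappa:=25S\Lambda,\qquad\beta(m):=\min\{1,\sqrt{\kappa/m}\},\qquad\beta(0):=1.$$
From $m$ plays of $p$, we build an affine upper estimate $\overline G_m$ of $G(\cdot,p)$. If $m\le\kappa$, we set $\overline G_m\equiv1$. Otherwise, let $\hat y_i[\tau]$ be the empirical mean of $u_i(z)\mathbf 1\{\sigma_i(z)=\tau\}$, let $r:=\sqrt{\Lambda/m}$, and define
$$\overline y_i[\tau]:=\big(\sqrt{\hat y_i[\tau]}+r\big)^2,\qquad\underline y_i[\tau]:=\max\big\{\sqrt{\hat y_i[\tau]}-r,\,0\big\}^2.$$
Let $\overline v_i[\tau]:=\overline y_i[\tau]/x_i[\tau]$ if $x_i[\tau]>0$, and $\overline v_i[\tau]:=1$ otherwise. Then we set
$$\overline G_m(\theta):=\sum_i\alpha_i\Big(\big\langle\overline v_i,\ \mathbb E_{\pi\sim p_i}[\phi_{w_i}(\pi)]\big\rangle-\sum_{\tau\in\Sigma_i}\underline y_i[\tau]\Big).$$

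This estimate can be very loose for deviations that lead to rarely played sequences. At $\theta^\circ$, the importance weights $1/x_i[\tau]$ cancel. Formally:

**Lemma 3.** *For every $m\ge0$, it always holds that $\overline G_m\ge-1$ on $\mathcal D$ and $\overline G_m(\theta^\circ)\le\beta(m)$. If the $m$ plays are independent, then $\overline G_m\ge G(\cdot,p)$ on all of $\mathcal D$ with probability at least $1-2nSe^{-\Lambda}$.*

## 5 Staying close to equilibrium at every round

Algorithm 1 runs in *phases* with accuracies $\epsilon=\frac14,\frac18,\dots$ The phase of accuracy $\epsilon$ inherits a *fallback* scheme $\nu$ with gap at most $4\epsilon$, and produces one with gap at most $2\epsilon$. Given a failure probability $\delta$, it uses the parameter
$$\Lambda:=2\log\frac{700\,dnS^2}{\delta\epsilon^4}.$$

Within a phase, the algorithm stores probes $p^1,\dots,p^k$. Each comes with an affine function $f_j$, which is its upper estimate minus $\epsilon$. The deviations that may still gain $\epsilon$ against every stored probe form the polytope
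$$W:=\{\theta\in\mathcal D\mid f_j(\theta)\ge0\ \ \forall j\in[k]\}.$$
One further probe $p^0$, the *candidate*, is being tested.

A point of $W$ is *central* if every closed halfspace containing it contains at least a quarter of the volume of $W$. Volumes are taken in the affine hull of $\mathcal D$. The centroid is central, since it has this property with $1/e$ in place of $1/4$ (Grünbaum, 1960). A central point can also be found in randomized polynomial time, by averaging nearly uniform samples from $W$ (Bertsimas and Vempala, 2004).

> **Algorithm 1: Every-round mediator**
>
> Initialize $\epsilon\gets1/4$ and $k\gets0$, let $\nu$ be any product scheme, and call NewCandidate().
>
> **function** NewCandidate():
> - $\theta^\circ\gets$ a central point of $W$, and $p^0\gets$ a probe for $\theta^\circ$.
> - $m\gets0$, and $f_0\gets$ the constant function $1-\epsilon$.
>
> **function** SelectStrategy():
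> - Compute the weights $\lambda_0,\dots,\lambda_k$ of Lemma 4.
> - Return $\mu_t:=\sum_{j=0}^k\lambda_jp^j+\big(1-\sum_{j=0}^k\lambda_j\big)\nu$, which is sampled by first drawing one of its $k+2$ terms.
>
> **function** Update($o_t$):
> - If the term $p^0$ was not drawn, return.
> - Add $o_t$ to the plays of $p^0$. Set $m\gets m+1$ and $f_0\gets\overline G_m-\epsilon$.
> - *(Stop)* If $\max_{\theta\in\mathcal D}\min_{0\le j\le k}f_j(\theta)\le\epsilon$, find a probability vector $\lambda'$ with $\sum_{j=0}^k\lambda'_jf_j\le\epsilon$ on $\mathcal D$. Set $\nu\gets\sum_{j=0}^k\lambda_j'p^j$, $\epsilon\gets\epsilon/2$, and $k\gets0$. Call NewCandidate().
> - *(Cut)* Otherwise, if $f_0(\theta^\circ)\le\frac1{8d}\max_Wf_0$, set $k\gets k+1$ and $(p^k,f_k)\gets(p^0,f_0)$. Call NewCandidate().

The vector $\lambda'$ in the Stop step exists by the minimax theorem.

### 5.1 Hiding the candidate

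The candidate alone may be far from equilibrium. Mixing it only with the fallback would restrict its probability to $O(\epsilon)$, which leads to the rate $t^{-1/3}$. The stored probes allow a larger probability, because they offset the gains of all deviations outside $W$. Formally:

**Lemma 4.** *Suppose that some $\hat\theta\in\mathcal D$ has $f_j(\hat\theta)>\epsilon$ for all $0\le j\le k$, and let $h:=\max_Wf_0$. Then $h>\epsilon$, and a linear program yields weights $\lambda_0,\dots,\lambda_k\ge0$ with*
$$\lambda_0=\frac\epsilon h,\qquad\sum_{j=0}^k\lambda_j\le1,\qquad\sum_{j=0}^k\lambda_jf_j\le\epsilon\ \text{ on }\mathcal D.$$

### 5.2 Bounding the length of a phase

There are two cases. If $h$ is small, the candidate is drawn often. If $h$ is large compared with $f_0(\theta^\circ)$, then the constraint $f_0\ge0$ already removes a constant fraction of $W$, and no more plays of the candidate are needed. The Cut step separates these cases.

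**Lemma 5.** *At the start of every round, the hypothesis of Lemma 4 holds, and*
$$\lambda_0\ge\frac{\epsilon}{8d\,\beta(m)},\qquad m<\frac\kappa{\epsilon^2},\qquad k+1\le K_\epsilon:=7d\log\frac2\epsilon.$$

Thus, the probability of the candidate grows to order $1/d$ as its estimate improves.

**Lemma 6.** *With probability at least $1-\delta\epsilon$, the phase of accuracy $\epsilon$ lasts at most $N_\epsilon:=64\,dK_\epsilon\kappa/\epsilon^2$ rounds.*

These lemmas give our main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for every game, every deviation family, and every $\delta\in(0,1)$, Algorithm 1 guarantees with probability at least $1-\delta$ that*
$$\mathrm{Gap}(\mu_t)\le C\,d\,\sqrt{\frac St}\,\log\frac{2dSt}\delta\qquad\text{for all }t\ge1.$$
*In particular, each $\mu_t$ can be made an $\tilde O(nS^{5/2}/\sqrt t)$-EFCE, so that $V_T=\tilde O(nS^{5/2}\sqrt T)$. For linear families described by polynomially many inequalities, each round requires $O(n)$ polynomial-size linear programs and at most one central point.*

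The exponent of $t$ is optimal. Indeed, with one player and two actions, $\mathbb E[V_T]$ is the regret of a stochastic two-armed bandit, which is $\Omega(\sqrt T)$ in the worst case (Auer et al., 2002).

## 6 The limits of every-round guarantees

In this section, all games are one-shot with two actions per player, and the gap is that of Definition 1.

### 6.1 A polynomial dependence on the number of players is needed

In these games, the average of $T$ rounds of no-regret play has gap $O(\sqrt{\log(nT)/T})$. A folklore argument keeps the logarithmic dependence on $n$ at every round, with a slower rate.

**Proposition 1.** *In one-shot games with two actions per player, there is an algorithm that, with probability at least $1-\delta$, guarantees $\mathrm{Gap}(\mu_t)=O\big((\log(2nt/\delta)/t)^{1/3}\big)$ for all $t\ge1$.*

We show that no algorithm combines this dependence on $n$ with the rate of Theorem 1.

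**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $n\ge1$, every $T\ge2$, and every algorithm, some one-shot game with $n$ players and two actions per player has*
$$\mathbb E[V_T]\ge\frac c{\log T}\,\min\big\{n^{1/4}\sqrt T,\ T^{2/3}\big\}.$$

The construction hides $K$ passwords that must be found in order, in the spirit of lower bounds for parallel convex optimization (Nemirovski, 1994). Each password is revealed through incentives of size $\eta$, and finding it costs about $1/\eta$ in cumulative gap. These incentives are spread over all the players by a random sign matrix. As a result, mixing over $K$ stages reduces the gap only to about $\eta/\sqrt K$. The mediator must therefore pay about $\min\{K/\eta,\,T\eta/\sqrt K\}$, which is $K^{1/4}\sqrt T$ for the worst $\eta$.

Taking $n=\lceil T^{2/3}\rceil$ and $\delta=1/T$, and comparing with Theorem 1 and Proposition 1, we get:

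**Corollary 1.** *Consider every-round guarantees of the form $n^bt^{-a}\,\mathrm{polylog}(nt/\delta)$ for one-shot games with two actions per player. For $b=0$, the optimal exponent is $a=1/3$. For $b\ge1$, it is $a=1/2$. The exponent $a=1/2$ is impossible for $b<1/4$.*

### 6.2 Selecting the equilibrium is costly

Algorithm 1 settles for whichever equilibrium it can certify. Suppose instead that the mediator wants both players of a $2\times2$ game to play action $0$. We adapt the two-instance argument of Bernasconi et al. (2022, Theorem 6). In their construction, testing a deviation costs the sender. In ours, it violates the incentives of a second player.

**Theorem 3.** *For every $T\ge1$, there are $2\times2$ games $\Gamma$ and $\Gamma'$ such that $(0,0)$ is an equilibrium of $\Gamma$ and the following holds. Any algorithm with $\mathbb E\big[\sum_{t\le T}\mu_t(0,0)\big]\ge T/2$ in $\Gamma$ has $\mathbb E[V_T]\ge T^{2/3}/16$ in $\Gamma$ or in $\Gamma'$.*

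Hence, the rate $t^{-1/2}$ is incompatible with sublinear regret for a mediator who has an objective of their own.

Our results determine the optimal exponents of $t$, but not that of $n$. At the rate $t^{-1/2}$, it lies between $1/4$ and $1$. We leave its value, and the optimal dependence on $S$, as open questions.

## A Proofs omitted from Section 4

**Proof of Lemma 1.** Fix a plan $\pi$ and a sequence $\tau$. The deviating player can take all the actions of $\tau$ in two mutually exclusive ways.

First, the plan may recommend all these actions, with no prefix of $\tau$ marked. Since at most one prefix is marked, this contributes $\pi[\tau]\big(1-\sum_{\varnothing\ne\sigma\preceq\tau}\omega[\sigma]\big)$.

Second, the player may receive a marked $\sigma=(I,a)$ with $\tau\in\Sigma_I$, and then play $\tau$ under $\rho_\sigma$. No strict prefix of a marked sequence is marked, so this contributes $\omega[\sigma]\pi[\sigma]\rho_\sigma[\tau]=\pi[\sigma]w_\sigma[\tau]$. These events are disjoint for distinct $\sigma$. Summing the contributions gives (1).

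Every deviation policy satisfies the stated constraints. Conversely, let $w$ satisfy them. If $\omega[\sigma]>0$, then $\rho_\sigma:=w_\sigma/\omega[\sigma]$ is a continuation strategy. If $\omega[\sigma]=0$, the flow constraints force $w_\sigma=0$, and we pick any $\rho_\sigma$. Draw $\xi$ uniformly from $[0,1)$, and mark $\sigma$ when
$$\sum_{\varnothing\neq\sigma'\prec\sigma}\omega[\sigma']\ \le\ \xi\ <\sum_{\varnothing\ne\sigma'\preceq\sigma}\omega[\sigma'].$$
Distinct comparable sequences have disjoint intervals, so this is a deviation policy. Each $\sigma$ is marked with probability $\omega[\sigma]$, so the associated vector has mean $w$. ∎

**Proof of Lemma 2.** Fix a player $i$. For each $\pi\in\Pi_i$, choose a distribution $Q(\pi,\cdot)$ over $\Pi_i$ with mean $\phi_{w_i^\circ}(\pi)$. Let $p_i$ be a stationary distribution of the finite Markov chain $Q$. Taking means in $p_iQ=p_i$ gives the required identity. ∎

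**Proof of Lemma 3.** All claims are immediate for $m\le\kappa$, so let $m>\kappa$. Note that $\sum_\tau\hat y_i[\tau]\le1$, since it is an average payoff. As $\overline v_i\ge0$ and $\underline y_i\le\hat y_i$, we get $\overline G_m\ge-1$.

Next, considering separately the cases $\sqrt{\hat y_i[\tau]}\ge r$ and $\sqrt{\hat y_i[\tau]}<r$ gives
$$\overline y_i[\tau]-\underline y_i[\tau]\le4r\sqrt{\hat y_i[\tau]}+r^2.$$
We also have $\overline v_i[\tau]x_i[\tau]\le\overline y_i[\tau]$ and $r\sqrt S\le1$. By the definition of a probe and the Cauchy–Schwarz inequality,
$$\overline G_m(\theta^\circ)=\sum_i\alpha_i^\circ\sum_\tau\big(\overline v_i[\tau]x_i[\tau]-\underline y_i[\tau]\big)\le4r\sqrt S+Sr^2\le5r\sqrt S=\beta(m).$$

For the last claim, define
$$v_i[\tau]:=\sum_{z:\,\sigma_i(z)=\tau}P_c(z)\,u_i(z)\prod_{j\ne i}x_j[\sigma_j(z)],\qquad y_i[\tau]:=x_i[\tau]\,v_i[\tau].$$
Then $U_i(x',x_{-i})=\langle v_i,x'\rangle$ for all $x'\in\mathcal X_i$. Taking for $x'$ a plan with $x'[\tau]=1$ shows that $v_i[\tau]\le1$. Since $p$ is a product scheme,
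$$G(\theta,p)=\sum_i\alpha_i\Big(\big\langle v_i,\ \mathbb E_{\pi\sim p_i}[\phi_{w_i}(\pi)]\big\rangle-\sum_\tau y_i[\tau]\Big).$$

The quantity $\hat y_i[\tau]$ is an average of $m$ independent $[0,1]$-valued variables with mean $y_i[\tau]$. For such an average with mean $y$, the tail beyond a level $y'$ has probability at most $e^{-m\,\mathrm{kl}(y',y)}$ (Hoeffding, 1963), where $\mathrm{kl}$ is the binary relative entropy. Moreover, $\mathrm{kl}(y',y)\ge(\sqrt{y'}-\sqrt y)^2$. Hence,
$$\big|\sqrt{\hat y_i[\tau]}-\sqrt{y_i[\tau]}\big|\le r$$
with probability at least $1-2e^{-\Lambda}$. If this holds for all $i$ and $\tau$, then $\underline y_i\le y_i\le\overline y_i$ and $v_i\le\overline v_i$. Strategies are nonnegative vectors, so $\overline G_m\ge G(\cdot,p)$. A union bound over the at most $nS$ pairs $(i,\tau)$ concludes the proof. ∎

## B Proofs omitted from Section 5

**Proof of Lemma 4.** Since $\hat\theta\in W$, we have $h\ge f_0(\hat\theta)>\epsilon$. The program $\max\{f_0(\theta)\mid\theta\in\mathcal D,\ f_j(\theta)\ge0\ \forall j\in[k]\}$ is feasible and bounded. By linear programming duality, there are multipliers $\gamma_1,\dots,\gamma_k\ge0$ with
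$$f_0+\sum_{j=1}^k\gamma_jf_j\le h\quad\text{on }\mathcal D.$$
Let $\lambda:=\frac\epsilon h(1,\gamma_1,\dots,\gamma_k)$. Then $\sum_j\lambda_jf_j\le\epsilon$ on $\mathcal D$. Evaluating at $\hat\theta$ gives $\epsilon\sum_j\lambda_j\le\epsilon$. ∎

**Proof of Lemma 5.** We first show that two properties hold at the start of every round:

- (a) some $\hat\theta\in\mathcal D$ has $f_j(\hat\theta)>\epsilon$ for all $0\le j\le k$;
- (b) $h<8d\,f_0(\theta^\circ)$.

A new candidate has $f_0\equiv1-\epsilon>\epsilon$, which gives (b). It also satisfies (a), because either $k=0$, or the Stop test has just failed for the functions that are now stored. If the candidate is drawn and kept, then both tests have failed, and their failures are exactly (a) and (b). If it is not drawn, nothing changes.

By (a), (b), and Lemma 3, we have $0<h<8d(\beta(m)-\epsilon)$. This gives $\lambda_0=\epsilon/h\ge\epsilon/(8d\beta(m))$. It also gives $\beta(m)>\epsilon$, so $m<\kappa/\epsilon^2$.

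It remains to bound $k$. By Lemma 3, $f_j\ge-1-\epsilon$ on $\mathcal D$. Thus, at every point of $(1-\frac\epsilon2)\hat\theta+\frac\epsilon2\mathcal D$, each $f_j$ is at least $(1-\frac\epsilon2)\epsilon-\frac\epsilon2(1+\epsilon)\ge0$. It follows that
$$\mathrm{vol}(W)\ge(\epsilon/2)^d\,\mathrm{vol}(\mathcal D).\tag{2}$$

Now consider a Cut step, which replaces $W$ with $W':=W\cap\{f_0\ge0\}$. The Stop test has failed, so $h>0$. Since $f_0(\theta^\circ)\le h/(8d)<h$, the function $f_0$ is not constant on $W$. Contract $W'$ by the factor $1-\frac1{8d}$ toward a maximizer of $f_0$ over $W$. The image lies in
$$W\cap\{f_0\ge h/(8d)\}\subseteq W\cap\{f_0\ge f_0(\theta^\circ)\}.$$
The last set has volume at most $\frac34\mathrm{vol}(W)$, since $\theta^\circ$ is central. As $(1-\frac1{8d})^{d-1}\ge\frac78$, we obtain $\mathrm{vol}(W')\le\frac67\mathrm{vol}(W)$.

Comparing with (2) gives $(6/7)^k\ge(\epsilon/2)^d$, so $k\le6.5\,d\log(2/\epsilon)$. Finally, $\log(2/\epsilon)\ge2$ gives $k+1\le K_\epsilon$. ∎

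**Proof of Lemma 6.** Condition on the history at the start of the phase. For a round $t$ of the phase, let $m_t$ be the value of $m$ at its start. Let $Z_t:=\beta(m_t)$ if the candidate is drawn, and $Z_t:=0$ otherwise. By Lemma 5, the conditional mean of $Z_t$ is at least $\epsilon/(8d)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process
$$\exp\Big(\sum_t\Big(\frac\epsilon{16d}-Z_t\Big)\Big),$$
where the sum is over the rounds of the phase played so far, is a nonnegative supermartingale.

Each candidate contributes to $\sum_tZ_t$ at most
$$\sum_{0\le m<\kappa/\epsilon^2}\beta(m)\le1+\frac{2\kappa}\epsilon\le\frac{3\kappa}\epsilon,$$
and there are at most $K_\epsilon$ candidates. So, if the phase lasts at least $\lceil N_\epsilon\rceil$ rounds, the process at that time is at least
$$\exp\Big(\frac{N_\epsilon\,\epsilon}{16d}-\frac{3K_\epsilon\kappa}\epsilon\Big)=\exp\Big(\frac{K_\epsilon\kappa}\epsilon\Big)\ge e^\Lambda.$$
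By Markov's inequality, this has probability at most $e^{-\Lambda}\le\delta\epsilon$. ∎

**Proof of Theorem 1.** We treat in turn the estimates, the gap, the rate, and the complexity.

*Estimates.* In each round, the term of $\mu_t$ is drawn before the plans and the chance moves. Hence, given the history when a candidate is created, its plays can be viewed as a prefix of an i.i.d. sequence drawn in advance. By Lemma 5, a phase has at most $K_\epsilon\le7d/\epsilon$ candidates, each with at most $2\kappa/\epsilon^2$ recorded plays. By Lemma 3, the probability that some estimate of the phase is not an upper bound is at most
$$\frac{7d}\epsilon\cdot\frac{50S\Lambda}{\epsilon^2}\cdot2nSe^{-\Lambda}\le\frac{700\,dnS^2}{\epsilon^3}\,e^{-\Lambda/2}=\delta\epsilon,$$
where we used $\Lambda\le e^{\Lambda/2}$. The accuracies of the phases sum to $1/2$. Thus, with probability at least $1-\delta$, all estimates are upper bounds and all phases satisfy the bound of Lemma 6. We assume this event from now on.

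*Gap.* We have $G(\cdot,p^j)\le f_j+\epsilon$ for all $0\le j\le k$. Therefore, the scheme produced by a Stop step has gap at most $2\epsilon$. The initial fallback has gap at most $1$. So, in every phase, $\mathrm{Gap}(\nu)\le4\epsilon$. By Lemma 4, for every $\theta\in\mathcal D$,
$$G(\theta,\mu_t)\le\sum_j\lambda_jf_j(\theta)+\epsilon\sum_j\lambda_j+4\epsilon\Big(1-\sum_j\lambda_j\Big)\le5\epsilon.$$

*Rate.* Let round $t$ belong to the phase of accuracy $\epsilon$. If $\epsilon\le1/\sqrt t$, we are done. Otherwise, since $n\le d$, both $\Lambda$ and $\log(2/\epsilon)$ are $O(\log(2dSt/\delta))$. As $N_{2\epsilon}\le N_\epsilon/4$, we have
$$t\le\frac43N_\epsilon=O\Big(\frac{d^2S\log^2(2dSt/\delta)}{\epsilon^2}\Big).$$
Solving for $\epsilon$ gives the claimed bound.

*Complexity.* If $\mathcal D_i=\{w\mid A_iw\le b_i\}$, then $\mathcal D$ is the set of $(\alpha_i,\tilde w_i)_i$ such that $\alpha$ is a probability vector and $A_i\tilde w_i\le\alpha_ib_i$ for all $i$. Hence, the two tests and the weights $\lambda$ and $\lambda'$ are given by polynomial-size linear programs and their duals. For a linear family, a probe is found by solving the linear system $\phi_{w_i^\circ}(x_i)=x_i$ over $\mathcal X_i$ for each player, which is feasible by Lemma 2. We take for $p_i$ the behavioral strategy of $x_i$, so that $\mathbb E_{\pi\sim p_i}[\phi_w(\pi)]=\phi_w(x_i)$ for all $w$. Finally, each call to Update creates at most one candidate. ∎

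## C Proofs omitted from Section 6

**Proof of Proposition 1.** Let every player run Exp3.P for $N$ steps. With two actions, its regret is $O(\sqrt{N\log(2N/\delta')})$ with probability at least $1-\delta'$ (Auer et al., 2002). Apply Azuma's inequality to pass from realized to expected payoffs, and take a union bound over the players. For a suitable $N=\Theta(\epsilon^{-2}\log(n/(\delta\epsilon)))$, with probability at least $1-\delta\epsilon$, no fixed action gains more than $\epsilon$ against the uniform distribution over the $N$ profiles played. The gain from swapping both actions is the sum of the gains of the two fixed actions. So this distribution has gap at most $2\epsilon$.

Use phases and fallbacks as in Algorithm 1. In each round, perform the next step of the dynamics with probability $\epsilon$, and play the fallback otherwise. The gap is at most $5\epsilon$. By a Chernoff bound, the phase ends within $2N/\epsilon$ rounds with probability at least $1-\delta\epsilon$. Thus, with probability at least $1-\delta$, every round $t$ of every phase satisfies $t=O(\epsilon^{-3}\log(n/(\delta\epsilon)))$, which gives the claim. ∎

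**Proof of Theorem 2.** Define
$$L:=\lceil20\log T\rceil,\qquad K:=\Big\lfloor\min\Big\{\frac n{288L^2},\Big(\frac T{L^2}\Big)^{2/3}\Big\}\Big\rfloor.$$
A two-armed bandit with $n-1$ dummy players gives a lower bound of $\Omega(\sqrt T)$ for every $n$. If $K=0$, then $n^{1/4}=O(\log T)$ or $T=O(1)$, and that bound suffices. So assume $K\ge1$, and set
$$M:=KL,\qquad\eta:=K^{3/4}L/\sqrt T.$$
We have $L\ge14$, $\eta\le1$, $M\le T$, and $n\ge288ML$.

*Step 1: a sign matrix.* We use the classical fact that there is a matrix $H\in\{\pm1\}^{n\times M}$ with
$$\tfrac1n\|Hq\|_1\ge\tfrac12\|q\|_2\qquad\text{for all }q\in\mathbb R^M.\tag{3}$$
To see this, draw the rows $H_i$ uniformly at random. Khintchine's inequality gives $\mathbb E|\langle H_i,q\rangle|\ge\|q\|_2/\sqrt3$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_{\|q\|_2\le1}\Big(\mathbb E|\langle H_1,q\rangle|-\tfrac1n\|Hq\|_1\Big)\le\frac2n\,\mathbb E\Big\|\sum_iH_i\Big\|_2\le2\sqrt{M/n}<0.04.$$
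Hence, some realization satisfies (3). We fix it, and split its columns into blocks $B_1,\dots,B_K$ of size $L$.

*Step 2: the games.* There is one game for each secret $b\in\{\pm1\}^M$. The players choose a profile $a\in\{\pm1\}^n$, and chance draws a uniformly random subset $R\subseteq[n]$. Column $j$ is *wrong* if
$$b_j\sum_{i\notin R}H_{ij}a_i\le0.$$
If no column is wrong, all payoffs are $1/2$. Otherwise, chance draws a column $J$ uniformly from the first block that contains a wrong column. It then draws a sign $\xi\in\{\pm1\}$, with mean $\eta b_J$ if $J$ is wrong and mean $0$ if it is not. Player $i$ receives
$$u_i=\tfrac12+\tfrac12\,\xi\,H_{iJ}\,a_i\,\mathbf 1\{i\in R\}.$$
We let the mediator observe $(a,R,J,\xi)$, which determines the bandit feedback. A round is a *miss at $j$* if $J=j$ and column $j$ is wrong. For a scheme $\mu$, let $q_j$ be the probability of a miss at $j$.

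*Step 3: misses force a gap.* We claim that, for every $b$ and $\mu$,
$$\mathrm{Gap}(\mu)\ge\frac\eta{16}\|q\|_2-\frac1T.\tag{4}$$
Let $a_i^\star\in\{\pm1\}$ be the sign of $\sum_jH_{ij}b_jq_j$, and consider the deviation in which player $i$ always plays $a_i^\star$. If $i\in R$, this does not change the law of $(J,\xi)$. If $i\notin R$, the player's payoff is $1/2$ in any case. Averaging the gains over the players gives
$$\mathrm{Gap}(\mu)\ge\frac\eta2\,\mathbb E\Big[\mathbf 1\{\text{miss}\}\;b_J\,\frac1n\sum_{i\in R}H_{iJ}(a_i^\star-a_i)\Big].$$

Let $s_i:=1$ if $i\in R$, and $s_i:=-1$ otherwise. For every column $j$,
$$\frac1n\sum_{i\in R}H_{ij}(a_i^\star-a_i)=\frac1{2n}\sum_iH_{ij}a_i^\star-\frac1n\sum_{i\notin R}H_{ij}a_i+\zeta_j,\qquad\zeta_j:=\frac1n\sum_is_iH_{ij}\Big(\frac{a_i^\star}2-a_i\Big).$$
We bound the contribution of each of the three terms to the expectation.

- The first contributes $\frac1{2n}\sum_i\big|\sum_jH_{ij}b_jq_j\big|\ge\frac14\|q\|_2$, by (3).
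- The second contributes a nonnegative amount, because $J$ is wrong on a miss.
- For the third, note that $|\zeta_j|\le3/2$. Given $a$, Hoeffding's inequality shows that $|\zeta_j|>1/(8\sqrt M)$ with probability at most $2e^{-n/(288M)}\le2e^{-L}$. So this term contributes at least
$$-\frac{\|q\|_1}{8\sqrt M}-3Me^{-L}\ \ge\ -\frac18\|q\|_2-\frac1T.$$

Summing proves (4).

From now on, $b$ is uniformly random, and $q^t$ is the vector $q$ of the scheme $\mu_t$. By (4),
$$\mathbb E[V_T]\ge\frac\eta{16}\,\mathbb E\sum_{t\le T}\|q^t\|_2-1.\tag{5}$$

*Step 4: clearing a block requires many misses.* A round *clears* block $k$ if no column of $B_1,\dots,B_k$ is wrong. Let $\tau_k$ be the first such round, with $\tau_0:=0$ and $\tau_k:=\infty$ if there is none. Let $N_k$ be the number of misses in $B_k$ before round $\tau_k$. Define
$$N:=\frac L{4\eta^2},\qquad E_k:=\{\tau_k\le T,\ N_k\le N\}.$$

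We compare the true law $\mathbb P$ with the following law $\mathbb Q$. In every round in which no column of $B_1,\dots,B_{k-1}$ is wrong, $\mathbb Q$ draws $J$ uniformly from $B_k$ and draws $\xi$ with mean $0$. Other rounds are unchanged. Under $\mathbb Q$, the interaction is independent of $(b_j)_{j\in B_k}$. Moreover, a pair $(a,R)$ leaves no wrong column in $B_k$ for at most one value of $(b_j)_{j\in B_k}$. Hence, $\mathbb Q(E_k)\le T2^{-L}$.

The event $E_k\cap\{\tau_k=t\}$ is determined by $b$, the first $t-1$ rounds, and the pair $(a,R)$ of round $t$. On this event, the likelihood ratio of these variables is the product of $1+\eta b_J\xi$ over the misses in $B_k$ before round $t$. Let $Y$ be the same product over the first $\lfloor N\rfloor$ misses in $B_k$ before $\tau_k$, or over all of them if there are fewer. Then $\mathbb P(E_k)=\mathbb E_{\mathbb Q}[Y\mathbf 1_{E_k}]$.

Under $\mathbb Q$, each factor of $Y$ has conditional second moment $1+\eta^2$. So $\mathbb E_{\mathbb Q}[Y^2]\le(1+\eta^2)^N\le e^{L/4}$. By the Cauchy–Schwarz inequality,
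$$\mathbb P(E_k)\le\sqrt{e^{L/4}\,T\,2^{-L}}\le T^{-7/2}.$$
Since $K\le T$ and $T\ge2$, we get $\mathbb P\big(\bigcup_kE_k\big)\le1/4$.

*Step 5: two cases.* Suppose first that $\mathbb P(\tau_K>T)\ge1/2$. A round with a wrong column is a miss with conditional probability at least $1/L$. So the expected number of misses, $\mathbb E\sum_t\|q^t\|_1$, is at least $T/(2L)$. Therefore,
$$\eta\,\mathbb E\sum_t\|q^t\|_2\ge\frac{\eta T}{2L\sqrt M}=\frac12K^{1/4}\sqrt{T/L}.$$

Suppose instead that $\mathbb P(\tau_K\le T)>1/2$. By Step 4, with probability at least $1/4$ we have $\tau_K\le T$ and $N_k>N$ for all $k$. For $t\le\tau_K$, let $k_t$ be the index with $\tau_{k_t-1}<t\le\tau_{k_t}$. It is determined by $b$ and the rounds before $t$.

A miss in $B_k$ cannot occur before round $\tau_{k-1}$. So all but at most one of the $N_k$ misses occur in rounds with $k_t=k$. Since $N\ge2$, the expected number of rounds with a miss in $B_{k_t}$ is at least $K(N-1)/4\ge KN/8$. On the other hand, this number equals
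$$\mathbb E\sum_{t\le\min\{T,\tau_K\}}\ \sum_{j\in B_{k_t}}q_j^t\ \le\ \sqrt L\ \mathbb E\sum_t\|q^t\|_2.$$
Therefore,
$$\eta\,\mathbb E\sum_t\|q^t\|_2\ge\frac{\eta KN}{8\sqrt L}=\frac1{32}K^{1/4}\sqrt{T/L}.$$

In both cases, (5) shows that some secret $b$ has $\mathbb E[V_T]\ge\frac1{512}K^{1/4}\sqrt{T/L}-1$. By the choice of $K$,
$$K^{1/4}\sqrt{T/L}=\Omega\Big(\min\Big\{\frac{n^{1/4}\sqrt T}L,\ \frac{T^{2/3}}{L^{5/6}}\Big\}\Big).$$
Taking the larger of this bound and the $\Omega(\sqrt T)$ bandit bound absorbs the additive $-1$ and proves the theorem. ∎

**Proof of Theorem 3.** Both players have actions $\{0,1\}$. In both games, player 2 receives $1$ at the profile $(1,1)$ and $0$ elsewhere. In $\Gamma$, the payoff of player 1 is Bernoulli with mean $1/2$ at every profile, so $(0,0)$ is an equilibrium. The game $\Gamma'$ differs only in that player 1 has mean $1/2+\eta$ at $(1,0)$, where $\eta:=T^{-1/3}/4$.

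By switching from action $0$ to action $1$, player 2 gains $\mu(1,0)$ in both games, and player 1 gains $\eta\,\mu(0,0)$ in $\Gamma'$.

Suppose that $\mathbb E_\Gamma[V_T]\le T^{2/3}/2$, since otherwise we are done. Then, in $\Gamma$, the profile $(1,0)$ is played at most $T^{2/3}/2$ times in expectation. We have $\mathrm{kl}(\frac12,\frac12+\eta)\le4\eta^2$. By the chain rule, the relative entropy between the laws of the two interactions is at most $2\eta^2T^{2/3}=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence,
$$\mathbb E_{\Gamma'}\sum_{t\le T}\mu_t(0,0)\ge\frac T2-\frac T4=\frac T4,$$
and so $\mathbb E_{\Gamma'}[V_T]\ge\eta T/4=T^{2/3}/16$. ∎
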